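\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\prog}{\operatorname{prog}}
\newcommand{\ecvx}{\epsilon^{\mathrm{cvx}}_T}
\newcommand{\elin}{\epsilon^{\mathrm{lin}}_T}

\title{Harder than Averaging: The Price of Dimension in Stochastic Convex Optimization under Infinite Noise Variance}
\author{Claude}
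\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare stochastic convex optimization with mean estimation when the stochastic gradient has a bounded $(1+\kappa)$-th moment, $\kappa\in(0,1]$, in an arbitrary norm on $\R^d$. If the squared type~2 constant of the norm is at most $s$, then $T$ samples estimate a mean, and hence minimize a linear function, with error of order $(s/T)^{\kappa/(1+\kappa)}$. We prove that the worst-case minimax error for convex objectives over such norms is $(\sqrt{sd}/T)^{\kappa/(1+\kappa)}$, up to a logarithmic factor, for every $\kappa$, every $\log d\lesssim s\le d$ and all large $T$. Stochastic mirror descent attains this rate with one mirror map for all $\kappa$, and the lower bound holds for every randomized first-order method. In particular, minimizing one fixed convex function can take $\sqrt d$ times as many oracle calls as estimating a gradient, up to logarithmic factors. We also bound this ratio from above in every norm. Again up to logarithms, it is at most $\sqrt d$ under finite variance, and at most $d^{2/3}$ however heavy the tails are.
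\end{abstract}

\section{Introduction}

Let $\cS\subset\R^d$ be compact and convex, and let $f:\cS\to\R$ be convex. We wish to solve
\begin{equation}\label{eq:min}
\underset{x\in\cS}{\text{minimize}}\ f(x)
\end{equation}
from unbiased stochastic subgradients whose variance may be infinite. When $f$ is linear, every query returns a noisy copy of the same vector, and it suffices to estimate a mean.

Vural, Yu, Balasubramanian, Volgushev and Erdogdu~\cite{VYB22} solved \eqref{eq:min} on the cube, for gradients with a bounded $(1+\kappa)$-th moment in an $\ell_q$ norm. They showed that stochastic mirror descent (SMD) with a uniformly convex potential has the optimal dependence on both the horizon and the dimension. The objectives in their lower bounds are affine on the cube. In their setting, therefore, general convex functions are no harder than linear ones, and the whole dimension dependence comes from estimation.

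Their convergence analysis applies to any norm once a good potential is available. It does not say when such a potential exists, or whether the agreement with estimation is special to $\ell_q$ norms. This leaves two questions.
\begin{itemize}
\item[] \emph{On the side of lower bounds:} can optimization be much harder than mean estimation under the same noise, and by what power of the dimension?
\item[] \emph{On the side of algorithms:} if averaging works well in a norm, how good a mirror map must that norm have?
\end{itemize}
We measure the difficulty of averaging by an \emph{estimation dimension} $s_\kappa$, which satisfies $1\le s_\kappa\le s_1\le d$. The number $s_1$ is equivalent to the squared type~2 constant of the norm. Our results are as follows.
\begin{itemize}
\item Every norm has a mirror map for which SMD has error $O((\sqrt{s_1d}/T)^{\kappa/(1+\kappa)})$, for all $\kappa$ (Theorem~\ref{th:upper}).
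\item This rate cannot be improved by more than a logarithmic factor, by any method, for any $\kappa$ and any $s_1$ between $C\log d$ and $d$ (Theorem~\ref{th:lower}). This is our main result. The worst-case effective dimension of optimization is thus the geometric mean of the ambient dimension and the estimation dimension. At one extreme, there is a norm in which means are as easy to estimate as in $\ell_\infty^d$, while optimization has effective dimension $\sqrt{d/\log d}$ or more.
\item Under infinite variance, $s_\kappa$ can be far smaller than $s_1$. We show that the cost of SMD still exceeds that of the best method for linear objectives by a factor of at most $d^{a}$, up to logarithms, where $a=\min\{\frac23,\frac{1+\kappa}{1+3\kappa}\}$ (Theorem~\ref{th:heavy} and Corollary~\ref{cor:price}).
\end{itemize}
The first two results match for every $\kappa$. In the third comparison we determine the exponent only for $\kappa=1$, where it is $1/2$. For $\kappa<1$ we place it between $1/2$ and $a$.

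\subsection{Related work}
The oracle model, mirror descent and the rate $T^{-\kappa/(1+\kappa)}$ go back to Nemirovski and Yudin~\cite{NY83}. The dimension-dependent lower bounds of~\cite{ABRW12,CLD19,VYB22} reduce optimization to the estimation of a parameter from independent data. Later work on heavy tails treats high-probability bounds, further algorithms and continuous-time limits; see for example~\cite{LZ23,Liu26,CM26}. In those analyses the potential is given. Feldman, Guzm\'an and Vempala~\cite{FGV15} reduce optimization to mean estimation in the statistical query model. For general convex bodies their center-of-gravity method uses on the order of $d\log(1/\epsilon)$ gradient estimates.

In adversarial online learning, regret is governed by martingale type, and mirror descent is nearly optimal~\cite{ST10,SST11}. This rests on Pisier's construction of uniformly convex functions from martingale inequalities~\cite{Pis75}, which we also use. James~\cite{Jam78} and Pisier and Xu~\cite{PX87} gave infinite-dimensional spaces in which type does not imply martingale type. These results do not give lower bounds for \eqref{eq:min}, where all answers must be consistent with one convex function. Indeed, Bullins, Guzm\'an, Mart\'inez-Rubio and Molina~\cite{BGMM26} show that regret can overestimate the complexity of noiseless optimization. They bound that complexity by the sequential fat-shattering dimension, and show that for $\ell_p/\ell_q$ pairs this agrees with the ordinary fat-shattering dimension up to logarithms. We know of no earlier polynomial separation between linear and convex objectives in the stochastic oracle model that persists as $T\to\infty$.

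Our hard instance uses four known devices: Nemirovski's maximum of shifted linear functions~\cite{Nem94}, a wall in the spirit of Bubeck, Jiang, Lee, Li and Sidford~\cite{BJL19}, an oracle that reveals the next direction only rarely, as in Arjevani et al.~\cite{ACD23}, and the rare large answers of~\cite{NY83,VYB22}. The main new ingredient is a norm that has nearly constant type~2 and still contains a deep tree of such instances.

\medskip\noindent\textbf{Outline of the paper.} Section~\ref{sec:prelim} fixes the model and introduces the estimation dimension. Section~\ref{sec:main} gives the guarantees for SMD, and Section~\ref{sec:lb} the lower bound. Section~\ref{sec:disc} lists what remains open. The appendices contain the proofs.

\section{Mirror Descent and Mean Estimation: Preliminaries}\label{sec:prelim}

Gradients are measured in a norm $\|\cdot\|$ on $\R^d$ with unit ball $B$. Iterates are measured in the dual norm $\|\cdot\|_\star$, whose unit ball is $K$. We assume $\cS\subseteq K$; for $\cS\subseteq RK$ all errors are multiplied by $R$. Throughout,
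\[
p=1+\kappa,\qquad r=\frac{1+\kappa}{\kappa},\qquad\text{so that}\quad\frac1p+\frac1r=1\quad\text{and}\quad r\ge2.
\]
The letters $c,C$ denote positive universal constants, and $c_\kappa,C_\kappa$ depend only on $\kappa$. Their values may change from line to line. The $\eps_i$ are independent uniform signs.

\begin{assumption}[Stochastic first-order oracle]\label{as:sfo}
A query $x\in\cS$ is answered by a pair $(\hat f,g)$, drawn with fresh randomness from a law that depends only on $x$. It satisfies
\[
\E\hat f=f(x),\qquad \E g\in\partial f(x),\qquad \E\|g\|^{1+\kappa}\le\sigma^{1+\kappa}.
\]
\end{assumption}
\begin{remark}
In~\cite{VYB22} the law may also depend on the past. Theorems~\ref{th:upper} and~\ref{th:heavy} hold for those oracles with the same proofs, and Theorem~\ref{th:lower} holds for them a fortiori.
\end{remark}

For $\cS=K$, the minimax error is
\[
\ecvx=\inf_{\text{methods}}\ \sup_{f,\ \text{oracle}}\ \E\Big[f(\bar x)-\min_K f\Big].
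\]
The infimum is over randomized methods that make $T$ queries and return $\bar x\in K$. The supremum is over convex $f$ and oracles satisfying Assumption~\ref{as:sfo}. Restricting it to linear $f$ defines $\elin$.

Let $\Psi$ be convex and differentiable near $K$, and let $D_\Psi(x,y)=\Psi(x)-\Psi(y)-\ip{\nabla\Psi(y)}{x-y}$. We use SMD in its proximal form, where $g_{t+1}$ is the answer at $x_t$:
\begin{equation}\label{eq:smd}\tag{SMD}
x_0=\operatorname*{arg\,min}_{x\in\cS}\Psi(x),\qquad
x_{t+1}=\operatorname*{arg\,min}_{x\in\cS}\big\{\eta\ip{g_{t+1}}{x}+D_\Psi(x,x_t)\big\},\qquad
\bar x_T=\frac1T\sum_{t=0}^{T-1}x_t.
\end{equation}

\begin{definition}[Estimation dimension]
Let $\Rad(n)=\max_{v_1,\dots,v_n\in B}\E\|\sum_{i\le n}\eps_iv_i\|$. The estimation dimension $s_\kappa$ is the least number such that $\Rad(n)/n\le(s_\kappa/n)^{1/r}$ for all $n\ge1$.
\end{definition}
Since $\Rad(1)=1$ and $\Rad(n)\le n$, we have $1\le s_\kappa\le s_1$. John's theorem gives $s_1\le d$. For example, $s_1=1$ in $\ell_2^d$, $s_1\le C\log(2d)$ in $\ell_\infty^d$, and $s_\kappa=d$ in $\ell_1^d$. The name is justified by the following proposition, whose proof uses standard arguments.

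\begin{proposition}\label{prop:lin}
The following hold in every norm.
\begin{enumerate}
\item[(i)] If $g_1,\dots,g_T$ are i.i.d.\ and $\E\|g_1\|^p\le\sigma^p$, then $\E\|\frac1T\sum_i g_i-\E g_1\|\le5\sigma(s_1/T)^{1/r}$. Consequently $\elin\le10\sigma(s_1/T)^{1/r}$.
\item[(ii)] Let $n$ be any integer with $\Rad(n)/n\ge\frac12(s_\kappa/n)^{1/r}$. Then $\elin\ge\frac{\sigma}{16}(s_\kappa/T)^{1/r}$ for all $T\ge n$.
\end{enumerate}
\end{proposition}

\section{Convergence of SMD in an Arbitrary Norm}\label{sec:main}

\begin{theorem}\label{th:upper}
For every norm on $\R^d$ there is a potential $\Psi$ with the following property. Let $\Delta=C\sqrt{s_1d}$. For every $\kappa\in(0,1]$, under Assumption~\ref{as:sfo}, \eqref{eq:smd} with step size $\eta=(\Delta/T)^{1/p}/(4\sigma)$ satisfies
\[
\E\Big[f(\bar x_T)-\min_{\cS}f\Big]\le8\sigma\Big(\frac{\Delta}{T}\Big)^{\frac{\kappa}{1+\kappa}}.
\]
\end{theorem}
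For the $\ell_1$ norm, $K$ is the cube and $s_1=d$, so we recover the rate $(d/T)^{\kappa/(1+\kappa)}$ of~\cite{VYB22}. The next theorem uses only the behavior of averages at the tail index of the noise. This matters under infinite variance: in $\ell_{1+\kappa}^d$, for instance, $s_\kappa=1$ while $s_1$ is a power of $d$.

\begin{theorem}\label{th:heavy}
Let $\kappa\in(0,1)$ and $a=\min\{\frac23,\frac{1+\kappa}{1+3\kappa}\}$. For every norm on $\R^d$ there is a potential $\Psi$ for which the conclusion of Theorem~\ref{th:upper} holds, for this $\kappa$, with
\[
\Delta=C_\kappa\,s_\kappa^{1-a}\,d^{a}\log^2(2d).
\]
\end{theorem}

\subsection{Where the geometric mean comes from}
A good potential exists when martingales with small steps have small norm. Let $M$ be a martingale with $n$ steps in $B$. To compute $\|M\|=\max_{x\in K}\ip Mx$, round $x$ to a $\delta$-net of $K$ in the $L_2$ metric given by the average law of a step. Sudakov's inequality bounds the log-size of the net by $Cs_1/\delta^2$, so the net contributes $C\sqrt{ns_1}/\delta$. The rounding error contributes $\delta\sqrt{nd}$. The best $\delta$ gives $C(s_1d)^{1/4}\sqrt n$.

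For very heavy tails this argument alone gives an exponent close to one. To obtain the exponent $2/3$ we also round the steps of the martingale. A small random sample of rounded steps carries little information about its own signs, so it behaves like an independent sum.

\section{Information-theoretic Lower Bounds}\label{sec:lb}

\begin{theorem}\label{th:lower}
Let $\kappa\in(0,1]$, $d\ge2$ and $C\log d\le s\le d$. There is a norm on $\R^d$ with $s_1\le s$ such that, for all $T\ge d^{1+r/4}$,
\[
\ecvx\ \ge\ c\,\sigma\Big(\frac{\sqrt{sd}}{T\log d}\Big)^{\frac{\kappa}{1+\kappa}}.
\]
\end{theorem}
\begin{remark}
The constants are universal, and the norm does not depend on $T$. In this range of parameters, Theorems~\ref{th:upper} and~\ref{th:lower} determine $\sup\{\ecvx:s_1\le s\}$ up to a factor $C(\log d)^{\kappa/(1+\kappa)}$, and SMD attains it.
\end{remark}

Errors decay like $T^{-1/r}$, so the $r$-th power of a ratio of errors is a ratio of numbers of oracle calls. We define the price of convexity in dimension $d$ by
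\[
P_\kappa(d)=\sup_{\text{norms on }\R^d}\ \limsup_{T\to\infty}\big(\ecvx/\elin\big)^{r}.
\]
\begin{corollary}\label{cor:price}
For all $d\ge C$,
\[
\frac{c\sqrt d}{\log^{3/2}d}\le P_1(d)\le C\sqrt d,
\qquad\text{and}\qquad
\frac{c_\kappa\sqrt d}{\log^{3/2}d}\le P_\kappa(d)\le C_\kappa\,d^{\min\{\frac23,\frac{1+\kappa}{1+3\kappa}\}}\log^2d\quad\text{for }\kappa<1.
\]
\end{corollary}
The lower bounds follow from Theorem~\ref{th:lower} with $s=C\log d$ and Proposition~\ref{prop:lin}(i). The upper bounds follow from Theorems~\ref{th:upper} and~\ref{th:heavy}, Proposition~\ref{prop:lin}(ii) and $s_\kappa\ge1$.

The proof of Theorem~\ref{th:lower} hides a path in a tree of depth about $\sqrt d$ whose nodes carry random unit vectors. The norm controls the sums of these vectors along all paths. There are exponentially many paths, but we show that for any one Gaussian distribution only polynomially many of them matter. This keeps the type~2 constant logarithmic.

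The objective forces a method to discover the path one node at a time. A steep wall prevents it from looking ahead. A steep wall could itself leak information, because large gradients are cheap to estimate. We therefore join the wall to the rest of the objective by a smoothed maximum, so that the steep part of the gradient can be predicted from the nodes already found. Each new node then costs one rare answer from the oracle. The details are in Appendix~\ref{app:lb}.

\section{Discussion}\label{sec:disc}
The agreement between optimization and mean estimation on the cube does not extend to all norms. For every tail index, the worst-case effective dimension of optimization is $\sqrt{s_1d}$ up to a logarithm, and mirror descent attains it. Three questions remain.
\begin{enumerate}
\item We have not determined the exponent of $P_\kappa(d)$ for $\kappa<1$. We conjecture that it is $1/2$.
\item Theorem~\ref{th:lower} needs $T\ge d^{1+r/4}$, because the wall must fit within the moment bound. We do not know the worst-case rate for shorter horizons.
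\item Our potentials are defined by a supremum over martingales. The theorems count oracle calls and say nothing about running time.
\end{enumerate}

\begin{thebibliography}{BGMM26}\small
\bibitem[ABRW12]{ABRW12} A.~Agarwal, P.~Bartlett, P.~Ravikumar and M.~Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inform. Theory}, 58, 2012.
\bibitem[ACD+23]{ACD23} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem[BGMM26]{BGMM26} B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio and M.~Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
\bibitem[BJL+19]{BJL19} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
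\bibitem[CLD19]{CLD19} C.~Cheng, D.~Levy and J.~Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.
\bibitem[CM26]{CM26} P.-L. Cauvin and P.~Mertikopoulos. Bregman meets L\'evy: Stochastic mirror descent with heavy-tailed noise in continuous and discrete time. arXiv:2606.03769, 2026.
\bibitem[FGV15]{FGV15} V.~Feldman, C.~Guzm\'an and S.~Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. arXiv:1512.09170.
\bibitem[Jam78]{Jam78} R.~C. James. Nonreflexive spaces of type 2. \emph{Israel J. Math.}, 30, 1978.
\bibitem[Liu26]{Liu26} Z.~Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.
\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[LZ23]{LZ23} Z.~Liu and Z.~Zhou. Stochastic nonsmooth convex optimization with heavy-tailed noises. arXiv:2303.12277, 2023.
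\bibitem[MV03]{MV03} S.~Mendelson and R.~Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.}, 152, 2003.
\bibitem[Nem94]{Nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10, 1994.
\bibitem[NY83]{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Pis75]{Pis75} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20, 1975.
\bibitem[Pis89]{Pis89} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem[PX87]{PX87} G.~Pisier and Q.~Xu. Random series in the real interpolation spaces between the spaces $v_p$. \emph{Lecture Notes in Math.}, 1267, 1987.
\bibitem[SST11]{SST11} N.~Srebro, K.~Sridharan and A.~Tewari. On the universality of online mirror descent. \emph{NeurIPS}, 2011.
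\bibitem[ST10]{ST10} K.~Sridharan and A.~Tewari. Convex games in Banach spaces. \emph{COLT}, 2010.
\bibitem[VYB+22]{VYB22} N.~M. Vural, L.~Yu, K.~Balasubramanian, S.~Volgushev and M.~A. Erdogdu. Mirror descent strikes again: Optimal stochastic convex optimization under infinite noise variance. \emph{COLT}, 2022. arXiv:2202.11632.
\bibitem[XR17]{XR17} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:prelim}}

By Jensen's inequality, replacing standard Gaussian coefficients by uniform signs increases the $L_1$ or $L_2$ norm of a random sum of vectors by a factor of at most $\sqrt{\pi/2}$.

\begin{lemma}\label{lem:gauss}
Let $\Sigma=\sum_j\lambda_jv_jv_j^\top$ be a finite sum with $\lambda_j\ge0$, and let $Y\sim N(0,\Sigma)$. Then $\E\|Y\|\le(s_1\sum_j\lambda_j\|v_j\|^2)^{1/2}$.
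\end{lemma}
\begin{proof}
After rescaling, $\|v_j\|=1$ and $\sum_j\lambda_j=1$. Let $w_i$ be i.i.d.\ and equal to $v_j$ with probability $\lambda_j$. The sum $n^{-1/2}\sum_{i\le n}\eps_iw_i$ has expected norm at most $\sqrt{s_1}$ and converges in law to $Y$. Fatou's lemma concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
(i) By symmetrization, $\E\|\sum_i(g_i-\E g_i)\|\le2\E\|\sum_i\eps_ig_i\|$. Put $\lambda=\sigma(T/s_1)^{1/p}$. The terms with $\|g_i\|>\lambda$ contribute at most $T\sigma^p\lambda^{1-p}$ to the last expectation. By Lemma~\ref{lem:gauss}, applied conditionally on the $g_i$, the others contribute at most $\sqrt{\pi/2}\,(s_1T\sigma^p\lambda^{2-p})^{1/2}$. The total is $(1+\sqrt{\pi/2})\,\sigma T(s_1/T)^{1/r}$, which proves the first claim. For a linear objective, query the origin $T$ times and minimize the linear function given by the average answer. The error is at most twice the estimation error.

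(ii) Let $v_1,\dots,v_n$ attain $\Rad(n)$. Put $\rho=n/(16T)$ and $\lambda=\sigma\rho^{1/r}$. Draw hidden signs $\eps_i$ and let $f(x)=\frac\lambda n\sum_i\eps_i\ip{v_i}{x}$. The oracle picks $i$ uniformly. It returns $g=(\lambda/\rho)\eps_iv_i$ with probability $\rho$ and $g=0$ otherwise, together with $\hat f=\ip gx$. Assumption~\ref{as:sfo} holds.

The set $I$ of revealed indices is independent of the signs, and $\E|I|\le n/16$. Given $I$ and the signs in $I$, the output is independent of the other signs. By Jensen's inequality,
\[
\E f(\bar x)\ge-\frac\lambda n\E\Rad(|I|)\ge-\frac\lambda ns_\kappa^{1/r}\Big(\frac n{16}\Big)^{1/p}\ge-\frac\lambda4\Big(\frac{s_\kappa}n\Big)^{1/r}.
\]
On the other hand, $\E\min_Kf=-\lambda\Rad(n)/n\le-\frac\lambda2(s_\kappa/n)^{1/r}$. The difference is at least $\frac\sigma4(s_\kappa/(16T))^{1/r}\ge\frac\sigma{16}(s_\kappa/T)^{1/r}$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

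We use three published results.
\begin{enumerate}
\item[(F1)] \emph{Sudakov's inequality} \cite[Theorem 3.18]{LT91}. Let $Y\sim N(0,\Sigma)$, let $A\subset\R^d$ be bounded and let $\delta>0$. In the seminorm $(x^\top\Sigma x)^{1/2}$, the set $A$ has a $\delta$-net $\cN\subset A$ with $\sqrt{\log|\cN|}\le C\delta^{-1}\E\sup_{x\in A}\ip Yx$.
\item[(F2)] \emph{The $\ell$-position} \cite[Chapters 2 and 3]{Pis89}. After a linear change of coordinates, with the dual change for $K$, a standard Gaussian vector $Z$ satisfies $\E\|Z\|\cdot\E\|Z\|_\star\le Cd\log(2d)$.
\item[(F3)] \emph{The Mendelson--Vershynin bound} \cite[Theorem 1]{MV03}. Let $0<\delta<1$ and let $\mu$ be a probability measure. A class of functions bounded by $1$ contains a $\delta$-net in $L_2(\mu)$ of log-size at most $C\operatorname{fat}(c\delta)\log(2/\delta)$. Here $\operatorname{fat}(t)$ is the largest number of points $v_i$, with levels $h_i$, such that for every choice of signs some $\phi$ in the class has $\eps_i(\phi(v_i)-h_i)\ge t$ for all $i$.
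\end{enumerate}

\subsection{From martingales to potentials}
A \emph{dyadic martingale in $K$} is a finite sequence $y_t=y_0+\sum_{i\le t}\eps_i\xi_i$ with values in $K$, where $y_0$ is fixed and $\xi_i$ is a function of $\eps_1,\dots,\eps_{i-1}$. We write $a_i=\|\xi_i\|_\star$. Since $y_{i-1}\pm\xi_i\in K$, we have $a_i\le1$. The next lemma combines the construction of~\cite{Pis75} with the analysis of~\cite{VYB22}.

\begin{lemma}\label{lem:potential}
Let $\nu\ge2$, and suppose that $\E\sum_ia_i^\nu\le\Delta$ for all dyadic martingales in $K$. Then there is a potential $\Psi$ for which the conclusion of Theorem~\ref{th:upper} holds with this $\Delta$, for every $\kappa$ with $r\ge\nu$.
\end{lemma}
\begin{proof}
Let $V(x)\in[0,\Delta]$ be the supremum of $\E\sum_ia_i^\nu$ over dyadic martingales in $K$ started at $x$. A martingale started at $(x+y)/2$ may first jump to $x$ or $y$. Hence
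\[
V\Big(\frac{x+y}2\Big)\ge\frac{V(x)+V(y)}2+\Big(\frac{\|x-y\|_\star}2\Big)^\nu.
\]
Being bounded and midpoint concave, $V$ is concave and continuous in the interior of $K$. Take a smooth probability density $\omega$ supported in $K/2$, and put $\Psi(x)=-\int V((x+z)/2)\,\omega(z)\,dz$. This function is smooth and convex near $K$, takes values in $[-\Delta,0]$, and satisfies
\[
\Psi(y)+\tfrac12\ip{\nabla\Psi(y)}{x-y}\le\Psi\Big(\frac{x+y}2\Big)\le\frac{\Psi(x)+\Psi(y)}2-\Big(\frac{\|x-y\|_\star}4\Big)^\nu.
\]
Therefore $D_\Psi(x,y)\ge(\|x-y\|_\star/4)^r$ for $x,y\in K$.

Let $x^\star$ minimize $f$ on $\cS$. The optimality condition for $x_{t+1}$ gives
\[
\eta\ip{g_{t+1}}{x_t-x^\star}\le D_\Psi(x^\star,x_t)-D_\Psi(x^\star,x_{t+1})+\eta\ip{g_{t+1}}{x_t-x_{t+1}}-D_\Psi(x_{t+1},x_t).
\]
By Young's inequality, the last two terms sum to at most $(4\eta\|g_{t+1}\|)^p$. Also $D_\Psi(x^\star,x_0)\le\Delta$. Summing, taking expectations and using the convexity of $f$ bounds the error by $\Delta/(\eta T)+(4\eta\sigma)^p/\eta=8\sigma(\Delta/T)^{1/r}$.
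\end{proof}

\begin{lemma}\label{lem:restart}
Let $\phi:[0,1]\to[0,1]$ and $v\ge1$. If $\PP(\sum_i\phi(a_i)\ge v)\le1/2$ for all dyadic martingales in $K$, then $\E\sum_i\phi(a_i)\le4v$ for all of them.
\end{lemma}
\begin{proof}
Let $V_n\le n$ be the supremum of the expectation over martingales of length at most $n$. Split the sum at the first time it reaches $v$. The first part is at most $v+1$. If that time occurs, then given the past the remainder is again a dyadic martingale in $K$. Thus $V_n\le v+1+V_n/2$, and $V_n\le4v$.
\end{proof}

An \emph{adapted sum} is $M=\sum_{t\le n}\eps_tg_t$, defined on a finite probability space with a filtration $(\cG_t)$. Here $g_t$ is $\cG_{t-1}$-measurable, while the uniform sign $\eps_t$ is $\cG_t$-measurable and independent of $\cG_{t-1}$.

\begin{lemma}\label{lem:net}
Let $M$ be an adapted sum with $\sum_t\|g_t\|^2\le v$, and put $\Sigma=\E MM^\top=\E\sum_tg_tg_t^\top$. If $\cN\subset K$ is a $\delta$-net of $K$ in the seminorm $(x^\top\Sigma x)^{1/2}$, then
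\[
\E\|M\|\le\sqrt{2v\log|\cN|}+\delta\sqrt d.
\]
\end{lemma}
\begin{proof}
For $x\in K$, the usual exponential supermartingale gives $\E e^{\lambda\ip Mx}\le e^{\lambda^2v/2}$. Hence $\E\max_{x\in\cN}\ip Mx\le\sqrt{2v\log|\cN|}$. Almost surely $M$ lies in the range of $\Sigma$. So $\|M\|\le\max_{x\in\cN}\ip Mx+\delta(M^\top\Sigma^+M)^{1/2}$, where $\Sigma^+$ is the pseudoinverse. Finally, $\E M^\top\Sigma^+M\le d$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}
In Lemma~\ref{lem:net}, Lemma~\ref{lem:gauss} and (F1) provide a net with $\sqrt{\log|\cN|}\le C\sqrt{s_1v}/\delta$. The choice $\delta=\sqrt v\,(s_1/d)^{1/4}$ gives
\begin{equation}\label{eq:quarter}
\E\|M\|\le C(s_1d)^{1/4}\sqrt v\qquad\text{whenever }\sum_t\|g_t\|^2\le v.
\end{equation}
Take a dyadic martingale in $K$ with final value $y$, and let $v\ge1$. Choose predictable $h_t\in B$ with $\ip{h_t}{\xi_t}=a_t$, and put $g_t=a_th_t\mathbf 1\{\sum_{i<t}a_i^2<v\}$. Then $\sum_t\|g_t\|^2\le2v$. By the orthogonality of martingale differences and \eqref{eq:quarter},
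\[
v\,\PP\Big(\sum_ta_t^2\ge v\Big)\le\E\sum_t\ip{g_t}{\xi_t}=\E\ip My\le\E\|M\|\le C(s_1d)^{1/4}\sqrt{2v}.
\]
The probability is at most $1/2$ when $v$ is a large constant multiple of $\sqrt{s_1d}$. Lemma~\ref{lem:restart} yields
\begin{equation}\label{eq:squares}
\E\sum_ta_t^2\le C\sqrt{s_1d},
\end{equation}
and Lemma~\ref{lem:potential} with $\nu=2$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:heavy}}

\begin{lemma}\label{lem:subsample}
Let $M$ be an adapted sum with $n$ steps $g_t\in B$. For every integer $1\le\ell\le n/2$,
\[
\frac{\E\|M\|}n\le\frac{\Rad(\ell)}\ell+C\,\frac{\ell^{1/6}(d\log(2d))^{1/3}}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
Use the coordinates of (F2). Put $w=d\log(2d)$ and $h=(w/\ell)^{2/3}$. By (F1), $B$ has a Euclidean net of log-size at most $h$ and radius $\delta_B=C\E\|Z\|_\star/\sqrt h$. Likewise $K$ has a Euclidean net of log-size at most $\ell h$ and radius $\delta_K=C\E\|Z\|/\sqrt{\ell h}$. Round each $g_t$ to a point $\hat g_t$ of the first net, and let $\hat M=\sum_t\eps_t\hat g_t$.

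The steps of $M-\hat M$ have norm at most $2$ and Euclidean norm at most $\delta_B$. Rounding $x\in K$ to the second net gives
\begin{equation}\label{eq:resid}
\E\|M-\hat M\|\le\sqrt{8n\ell h}+\delta_K\delta_B\sqrt n\le C\ell^{1/6}w^{1/3}\sqrt n.
\end{equation}

For $I\subset\{1,\dots,n\}$ write $\eps_I=(\eps_t)_{t\in I}$ and $\hat g_I=(\hat g_t)_{t\in I}$. Let $\mathsf I$ denote mutual information, and let $|I|=\ell$. For fixed vectors in $B$, the norm of their signed sum changes by at most $2$ when one sign changes. It is therefore subgaussian around its mean with variance proxy $\ell$. The Donsker--Varadhan inequality, used as in~\cite{XR17}, gives
\begin{equation}\label{eq:dv}
\E\Big\|\sum_{t\in I}\eps_t\hat g_t\Big\|\le\Rad(\ell)+\sqrt{2\ell\,\mathsf I(\eps_I;\hat g_I)}.
\end{equation}
Apply the chain rule in increasing order of $t$. The sign $\eps_t$ is independent of $\cG_{t-1}$, which determines $\hat g_t$ and the earlier signs. Hence
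\[
\mathsf I(\eps_I;\hat g_I)\le\sum_{t\in I}\mathsf I(\eps_t;\hat g_{I\setminus\{t\}}\mid\cG_{t-1}).
\]
For a fixed set $J$, the chain rule also bounds $\sum_{t\le n}\mathsf I(\eps_t;\hat g_J\mid\cG_{t-1})$ by the entropy of $\hat g_J$, which is at most $|J|h$.

Now take $I$ uniform among the sets of size $\ell$, and $t$ uniform in $I$. Given $J=I\setminus\{t\}$, the index $t$ is uniform among the $n-\ell+1$ indices outside $J$. So the average of $\mathsf I(\eps_I;\hat g_I)$ is at most $\ell(\ell-1)h/(n-\ell+1)\le2\ell^2h/n$. The vector $\hat M/n$ is the average over $I$ of $\ell^{-1}\sum_{t\in I}\eps_t\hat g_t$. Thus \eqref{eq:dv} and Jensen's inequality give
\[
\E\|\hat M\|/n\le\Rad(\ell)/\ell+2\sqrt{\ell h/n}.
\]
Since $\sqrt{\ell h}=\ell^{1/6}w^{1/3}$, this and \eqref{eq:resid} prove the lemma.
\end{proof}

\begin{lemma}\label{lem:margin}
Let $\Gamma=C_\kappa s_\kappa^{1-a}d^a\log(2d)$ with $C_\kappa$ large enough. Let $0<\gamma\le1$ and $n=\lceil\Gamma\gamma^{-r}\rceil$. Every adapted sum with $n$ steps in $B$ satisfies $\E\|M\|\le\gamma n/2$.
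\end{lemma}
\begin{proof}
\emph{Case $r\ge4$, where $a=2/3$.} Take $\ell=\lceil s_\kappa(4/\gamma)^r\rceil$ in Lemma~\ref{lem:subsample}. This is at most $n/2$ because $s_\kappa\le d$ and $C_\kappa$ is large. The first term in that lemma is at most $\gamma/4$. The second is at most
\[
C4^{r/6}\big(s_\kappa^{1/3}(d\log(2d))^{2/3}/\Gamma\big)^{1/2}\gamma^{r/3}\le\gamma/4.
\]

\emph{Case $r<4$, where $a=r/(r+2)$.} Regard $K$ as a class of linear functions on $B$. If $k$ points are shattered at scale $t$, then $\Rad(k)\ge kt$. Hence $\operatorname{fat}(t)\le s_\kappa t^{-r}$. Let $\mu$ be the law of $g_t$ at a uniformly random time. Put $u=\gamma^2n\ge\Gamma\ge1$ and $\delta=\frac14\sqrt{u/d}$. By (F3), $K$ has a $\delta$-net $\cN$ in $L_2(\mu)$ with
\[
\log|\cN|\le Cs_\kappa(d/u)^{r/2}\log(2d)\le u/32.
\]
(If $\delta\ge1$, take $\cN=\{0\}$.) The last inequality holds because $u^{1+r/2}\ge\Gamma^{1+r/2}$, which is at least a large multiple of $s_\kappa d^{r/2}\log(2d)$. In the seminorm of Lemma~\ref{lem:net} this net has radius $\delta\sqrt n$. That lemma gives $\E\|M\|\le\sqrt{nu/16}+\delta\sqrt{nd}=\gamma n/2$.
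\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:heavy}]
Take a dyadic martingale in $K$ with final value $y$, choose $h_t$ as before, and let $\gamma,n$ be as in Lemma~\ref{lem:margin}. Call a time $t$ \emph{marked} if $a_t>\gamma$. Append $n$ further marked times with fresh signs and $\xi_t=h_t=0$. Let $t_1<\dots<t_n$ be the first $n$ marked times.

Whether $t$ is marked is known at time $t-1$. Hence $M=\sum_j\eps_{t_j}h_{t_j}$ is an adapted sum, where $\cG_{j-1}$ is the information available at time $t_j-1$ and $\cG_n$ contains everything. Therefore
\[
\gamma n\,\PP\big(\#\{t:a_t>\gamma\}\ge n\big)\le\E\sum_ja_{t_j}=\E\ip My\le\gamma n/2.
\]
By Lemma~\ref{lem:restart}, $\E\#\{t:a_t>\gamma\}\le8\Gamma\gamma^{-r}$.

Use this for $\gamma=2^{-j}$, $1\le j\le J$, where $J=\lceil\log_2(2d)/(r-2)\rceil$. For the steps with $a_t\le2^{-J}$, use \eqref{eq:squares} and $s_1\le d$. We obtain
\[
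\E\sum_ta_t^r\le\sum_{j=1}^J2^{-(j-1)r}\cdot8\Gamma2^{jr}+2^{-J(r-2)}Cd\le C_\kappa\Gamma\log(2d).
\]
Lemma~\ref{lem:potential} with $\nu=r$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:lb}}\label{app:lb}

\subsection{The tree norm}
Fix an integer $L\ge1$ and a large universal constant $C_0$. Put
\[
\Lambda=r\log(2L)\ge1,\quad b=\lceil e^{C_0\Lambda}\rceil,\quad m=m(L)=\lceil C_0^2L\Lambda\rceil,\quad n=Lm,\quad\beta=e^{-2\Lambda},\quad\theta=\frac1{32\sqrt L}.
\]
In this appendix subscripts denote blocks: $x=(x_1,\dots,x_L)\in\R^n$ with $x_t\in\R^m$.

Consider the complete $b$-ary tree of depth $L$. Each node $v$ at depth $t\ge1$ carries a label $u_v\in\{\pm m^{-1/2}\}^m$. We also regard $u_v$ as a vector of $\R^n$ supported on block $t$. The \emph{root path} of $v$ consists of $v$ and its ancestors other than the root, and $z_v$ is the sum of their labels. Define
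\[
\|g\|_{\cT}=\max\Big\{\|g\|_2,\ \max_v|\ip g{z_v}|\Big\},
\]
and let $K_{\cT}$ be the unit ball of the dual norm. Then $z_v\in K_{\cT}$ and $\|g\|_{\cT}\le\sqrt L\|g\|_2$. If $g$ is supported on one block, then $\|g\|_{\cT}=\|g\|_2$. It follows that $\|x_t\|_2\le1$ for all $x\in K_{\cT}$ and all $t$.

\begin{lemma}\label{lem:tree}
The labels can be chosen so that both of the following hold.
\begin{enumerate}
\item[(i)] For every non-leaf node and every $y\in\R^m$, at most a fraction $\beta$ of the children $v$ of that node satisfy $|\ip{u_v}y|>\theta\|y\|_2$.
\item[(ii)] For all finite families $w_i\in\R^n$, we have $\E\|\sum_i\eps_iw_i\|_{\cT}^2\le C_1\log n\sum_i\|w_i\|_{\cT}^2$, where $C_1\ge2$ is universal.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the labels independently and uniformly. We show that each property fails with probability less than $1/2$. A \emph{segment} is a nonempty set $P$ of consecutive nodes of a root path, and $z_P$ is the sum of its labels. For large $C_0$, the number of nodes and the number of segments are at most $2Lb^L\le e^{m/8}$.

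(i) The unit sphere of $\R^m$ has a $\theta/2$-net of size at most $(129\sqrt L)^m$. It suffices to treat the points $y$ of this net, with threshold $\theta/2$. Hoeffding's inequality gives $\PP(|\ip{u_v}y|>\theta/2)\le2e^{-m\theta^2/8}\le\beta/2$. By Hoeffding's inequality again, the fraction of such children of a given node exceeds $\beta$ with probability at most $e^{-b\beta^2/2}$. The logarithm of the number of pairs (node, net point) is at most $CC_0^2L\Lambda^2\le CC_0^2e^{3\Lambda}$, whereas $b\beta^2\ge e^{(C_0-4)\Lambda}$. A union bound proves (i) for large $C_0$.

(ii) Let $Z$ be a standard Gaussian vector in $\R^n$, and let $Q$ be an $n\times n$ matrix. For a set $U$ of nodes, let $E_U$ be the event that
\[
|\ip{QZ}{z_P}|>\|QZ\|_2\quad\text{for some segment $P$ disjoint from $U$.}
\]
Put $J=n^2$. Call the labeling \emph{good for $Q$} if $\PP_Z(E_U)\le L^{-2}$ for some union $U$ of at most $J$ root paths.

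We first bound the probability that the labeling is not good for a fixed $Q$. Draw independent copies $Y_1,\dots,Y_J$ of $QZ$, independently of the labels. Let $E$ be the event that there are pairwise disjoint segments $P_1,\dots,P_J$ with $|\ip{Y_j}{z_{P_j}}|>\|Y_j\|_2$ for all $j$.

Condition on the $Y_j$. Disjoint segments have independent labels, and each $\ip{Y_j}{z_P}$ is a Rademacher sum of variance at most $\|Y_j\|_2^2/m$. Hence $\PP(E)\le(e^{m/8}\cdot2e^{-m/2})^J$.

Now condition instead on a labeling that is not good, and reveal the $Y_j$ in order. Suppose $P_1,\dots,P_{j-1}$ have been found, and let $U$ be a union of $j-1$ root paths containing them. With conditional probability at least $L^{-2}$, the vector $Y_j$ supplies a segment $P_j$ disjoint from $U$. So $E$ has conditional probability at least $L^{-2J}$. Comparing the two estimates,
\[
\PP(\text{the labeling is not good for }Q)\le(2L^2e^{-3m/8})^J\le e^{-mJ/4}.
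\]
The Frobenius unit ball of $n\times n$ matrices has an $L^{-1/2}$-net of size at most $(3\sqrt L)^J$. With probability greater than $1/2$, the labeling is therefore good for every matrix in this net. We show that such a labeling satisfies (ii).

Assume $\sum_i\|w_i\|_{\cT}^2=1$, and write $\sum_iw_iw_i^\top=Q'Q'^\top$. By the comparison of signs with Gaussians, it suffices to show $\E\|Q'Z\|_{\cT}^2\le C\log n$. The definition of the norm gives $\|Q'\|_F\le1$ and $\|Q'^\top z_v\|_2\le1$ for all $v$. Let $Q$ be a net point with $\|Q-Q'\|_F\le L^{-1/2}$. Then $\E\|(Q-Q')Z\|_{\cT}^2\le1$ and $\|Q^\top z_v\|_2\le2$.

Put $Y=QZ$, and let $U$ witness that the labeling is good for $Q$. Every root path consists of an initial part inside $U$ followed by a segment disjoint from $U$; either part may be empty. Therefore
\[
\|Y\|_{\cT}\le\max_{v\in U}|\ip Y{z_v}|+\|Y\|_2+\sqrt L\,\|Y\|_2\mathbf 1_{E_U}.
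\]
The first term is a maximum over at most $LJ\le n^3$ Gaussians of variance at most $4$, so its second moment is at most $C\log n$. The second term has second moment at most $1$. The third has second moment at most $L(\E\|Y\|_2^4)^{1/2}\PP(E_U)^{1/2}\le\sqrt3$.
\end{proof}

\subsection{The hard objective}
Let $u=(u_1,\dots,u_L)$, where each $u_t\in\R^m$ is a unit vector or zero. Let $u^{[\ell]}$ be obtained from $u$ by replacing $u_t$ with zero for all $t>\ell$. Define
\begin{align*}
N(x)&=\max_{t\le L}\Big\{1-\ip{u_t}{x_t}-\frac t{4L}\Big\},\\
W(x)&=\sqrt L\,\max_{t\le L}W_t(x_t),\qquad W_t(y)=\max\big\{\ip wy:\ \|w\|_2\le1,\ |\ip w{u_t}|\le\theta\big\},\\
F(x)&=W(x)+H\big(N(x)-W(x)\big).
\end{align*}
Here $H(z)$ equals $0$ for $z\le0$, equals $z^2/4$ on $[0,2]$, and equals $z-1$ for $z\ge2$. Its derivative takes values in $[0,1]$ and is $\frac12$-Lipschitz. So $F$ is a convex nondecreasing function of the pair $(N,W)$, and hence convex in $x$.

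We fix subgradients as follows. The vector $N'(x)$ equals $-u_t$ in the first block $t$ attaining the maximum in $N$, and is zero elsewhere. The vector $W'(x)$ equals $\sqrt L\,w$ in the first block $t$ attaining the maximum in $W$, and is zero elsewhere. Here $w$ is a maximizer in $W_t(x_t)$, chosen as a Borel function of $(x_t,u_t)$. When $|\ip{u_t}{x_t}|\le\theta\|x_t\|_2$, we have $W_t(x_t)=\|x_t\|_2$ and we choose $w=x_t/\|x_t\|_2$, with $0/0=0$. Then
\[
G(x)=\lambda N'(x)+(1-\lambda)W'(x),\qquad\lambda=H'\big(N(x)-W(x)\big),
\]
is a subgradient of $F$ at $x$.

Let $\prog(x)$ be the largest $t$ with $|\ip{u_t}{x_t}|>\theta\|x_t\|_2$, or $0$ if there is none. Let $x^\circ$ be $x$ with all blocks after $\prog(x)$ set to zero. The \emph{predicted gradient} is
\[
\bar G(x)=\big(1-H'(N(x^\circ)-W(x))\big)W'(x).
\]

\begin{lemma}\label{lem:hard}
Let $x\in K_{\cT}$.
\begin{enumerate}
\item[(i)] $\|\bar G(x)\|_{\cT}\le\sqrt L$ and $\|G(x)-\bar G(x)\|_{\cT}\le2$.
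\item[(ii)] Suppose $\prog(x)\le\ell$. Then $(W(x),\bar G(x))$ is the same for $u$ and $u^{[\ell]}$, and $(W(x),\bar G(x),F(x),G(x))$ is the same for $u$ and $u^{[\ell+1]}$.
\item[(iii)] If $u$ lists the labels on the root path of a leaf and $\prog(x)<L$, then $F(x)-\min_{K_{\cT}}F\ge1/32$.
\end{enumerate}
\end{lemma}
\begin{proof}
All blocks of $x$ have Euclidean norm at most $1$, so $N(x)\le2$ and $N(x^\circ)\le2$. If $W(x)\ge2$, it follows that $F(x)=W(x)$ and $G(x)=\bar G(x)=W'(x)$. If $W(x)<2$, then every $t>\prog(x)$ has $\|x_t\|_2=W_t(x_t)<2/\sqrt L$, and so
\begin{equation}\label{eq:small}
|\ip{u_t}{x_t}|\le\frac{2\theta}{\sqrt L}=\frac1{16L}\qquad\text{for all }t>\prog(x).
\end{equation}

(i) Each of $N'(x)$ and $W'(x)$ is supported on one block, so their norms are at most $1$ and $\sqrt L$. This gives the first bound. For the second we may assume $W(x)<2$. By \eqref{eq:small}, $|N(x)-N(x^\circ)|\le1/(16L)$. Hence $\|G(x)-\bar G(x)\|_{\cT}\le1+\sqrt L/(32L)\le2$.

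(ii) Replacing $u_t$ by zero for some indices $t>\prog(x)$ changes none of $\prog(x)$, $W(x)$, $W'(x)$ and $N(x^\circ)$. This proves the claims about $W$ and $\bar G$, and all claims when $W(x)\ge2$. Suppose $W(x)<2$. By \eqref{eq:small}, every term of $N(x)$ with index $t>\ell+1$ is strictly smaller than the term with index $\ell+1$. This holds both for $u$ and for $u^{[\ell+1]}$. So $N(x)$ and $N'(x)$ are unchanged, and so are $F(x)$ and $G(x)$.

(iii) At the point $x^\star=(u_1,\dots,u_L)\in K_{\cT}$ we have $N<0$ and $0\le W\le\sqrt L\,\theta=1/32$. Hence $F(x^\star)\le1/32$. If $\prog(x)<L$, the last term of $N$ gives $N(x)\ge1-\theta-1/4\ge1/2$. Since $W\ge0$, monotonicity gives $F(x)\ge H(1/2)=1/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\noindent\textbf{1. Construct the norm.}
Take the constant $C$ of the theorem to be at least $2C_1$. Put $k=\lfloor s/(2C_1\log d)\rfloor$, so that $1\le k\le d$. Assume for now that $k\,m(1)\le d$; the other case is treated in Step~4. Let $L$ be the largest integer with $kL\,m(L)\le d$, and fix labels as in Lemma~\ref{lem:tree}. On $\R^d=(\R^n)^k\times\R^{d-kn}$ define
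\[
\|g\|=\sum_{j=1}^k\|g^{(j)}\|_{\cT}+\|g^{(0)}\|_2.
\]
By Cauchy--Schwarz over the $k+1$ summands and Lemma~\ref{lem:tree}(ii), we have $s_1\le(k+1)C_1\log d\le s$. The dual ball $K$ is the product of $k$ copies of $K_{\cT}$ and a Euclidean ball.

\medskip\noindent\textbf{2. Construct the objective and the oracle.}
Put
\[
\rho=\frac{kL}{8T},\qquad\rho_1=L^{-r/2},\qquad\rho_0=\frac\rho{\rho_1},\qquad\alpha=\frac\sigma3\rho^{1/r}.
\]
Since $kL\le d$ and $L\le\sqrt d$, the assumption $T\ge d^{1+r/4}$ gives $\rho_0\le1$. Draw $k$ independent uniform leaves. Let $F_j,W^j,G_j,\bar G_j$ be the functions built from the labels on the root path of the $j$-th leaf, and let
\[
f(x)=\frac\alpha k\sum_{j=1}^kF_j(x^{(j)}).
\]
At each call the oracle independently draws $j$ uniformly from $\{1,\dots,k\}$, $\zeta_0\sim\mathrm{Ber}(\rho_0)$ and $\zeta_1\sim\mathrm{Ber}(\rho_1)$. Evaluating all functions at $x^{(j)}$, it returns
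\[
\hat f=\frac{\alpha\zeta_0}{\rho_0}\Big(W^j+\frac{\zeta_1}{\rho_1}(F_j-W^j)\Big),\qquad
g^{(j)}=\frac{\alpha\zeta_0}{\rho_0}\Big(\bar G_j+\frac{\zeta_1}{\rho_1}(G_j-\bar G_j)\Big).
\]
All other components of $g$ are zero. Both answers are unbiased. By Minkowski's inequality and Lemma~\ref{lem:hard}(i),
\[
(\E\|g\|^p)^{1/p}\le\alpha\big(\sqrt L\,\rho_0^{-1/r}+2\rho^{-1/r}\big)=3\alpha\rho^{-1/r}=\sigma.
\]
Thus Assumption~\ref{as:sfo} holds for every choice of leaves.

\medskip\noindent\textbf{3. Each path is revealed one node at a time.}
Fix a method and an index $j$. A call is \emph{active} if the oracle draws this $j$ and $\zeta_0=1$. It is \emph{full} if also $\zeta_1=1$. The expected numbers of active and full calls are $L^{1+r/2}/8$ and $L/8$.

Condition on the randomness of the method, on all draws of the oracle, and on the leaves other than the $j$-th. The active and full calls are then fixed. Let $u$ list the labels on the $j$-th path.

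Consider a simulated run of the method, in which only the active calls are answered differently. An active call preceded by $\ell$ full calls is answered using $u^{[\ell+1]}$ in place of $u$ if it is full, and using $u^{[\ell]}$ otherwise. By induction, a query or output $x$ produced after $\ell$ full calls of this run depends only on the first $\ell$ nodes of the path.

Call such a point \emph{lucky} if $\prog(x^{(j)})>\ell$, where $\prog$ is computed with the true $u$. For $t>\ell$, given the first $t-1$ nodes, the point $x$ is fixed and the $t$-th node is a uniform child of its parent. By Lemma~\ref{lem:tree}(i) and a union bound over $t$, each point is lucky with probability at most $L\beta$.

If no active query of the simulated run is lucky, then Lemma~\ref{lem:hard}(ii) shows, by induction over the calls, that the real and simulated runs coincide. If moreover the output $\bar x$ is not lucky and there are fewer than $L$ full calls, then $\prog(\bar x^{(j)})<L$. Remove the conditioning, and apply Markov's inequality to the number of full calls. Since $\beta=(2L)^{-2r}$ and $r\ge2$, the real run satisfies
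\[
\PP\big(\prog(\bar x^{(j)})=L\big)\le\frac18+\Big(\frac{L^{1+r/2}}8+1\Big)L\beta\le\frac14.
\]

\medskip\noindent\textbf{4. Complete the proof.}
The set $K$ is a product and $f$ is separable. By Lemma~\ref{lem:hard}(iii) and Step~3, the error averaged over the leaves is at least $\frac34\cdot\frac\alpha{32}$. Some choice of leaves is at least as bad as the average, so
\[
\ecvx\ge\frac\sigma{128}\Big(\frac{kL}{8T}\Big)^{1/r}.
\]
The maximality of $L$ gives $d<k(L+1)\,m(L+1)\le CkL^2r\log d$. Hence $kL\ge c\sqrt{kd/(r\log d)}$.

It remains to treat the case $k\,m(1)>d$. Then $d\le Ckr$, so $k\ge c\sqrt{kd/(r\log d)}$. Use the norm $\|g'\|_1+\|g''\|_2$ on $\R^k\times\R^{d-k}$. It has $\Rad(k)=k$ and $k\le s_\kappa\le s_1\le k+1\le s$. Proposition~\ref{prop:lin}(ii) applies with $n=k$ and gives $\ecvx\ge\frac\sigma{16}(k/T)^{1/r}$.

Finally, $k\ge s/(4C_1\log d)$. In both cases we conclude that
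\[
\ecvx\ge c\,\sigma\Big(\frac{\sqrt{sd}}{\sqrt r\,T\log d}\Big)^{1/r}.
\]
The factor $r^{-1/(2r)}$ is bounded below by a universal constant, and the theorem follows.\qed

\end{document}
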